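# Sharp Lyapunov-Stable Learning-Rate Control for Unknown Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability theorem of Pan et al. for adaptive multimodal learning has two conclusions: the error is ultimately bounded under bounded drift, and it tends to zero when the drift stops. Its proof contains no gradient noise and does not determine the size of the bound. We show that under noise no learning rule has both properties, and we find the best trade-off between them. A learning-rate controller attains this trade-off with one model and one stochastic gradient per step. It is told nothing about the drift, and its guarantee holds at every time, from every initial error, for every drift profile. A lower bound for all learning rules shows that the leading term is optimal, including its asymptotic constant. For example, with noise level $\sigma$ and curvature $\mu$, the root-mean-square error is $O(t^{-1/2})$ if the drift stops. Under persistent drift of rate $\delta$, it is eventually at most $(6\sigma^2\delta\log t/\mu^2)^{1/3}$ times a factor that can be chosen arbitrarily close to one. The constant $6$ cannot be reduced.

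## 1 Introduction

A model that fuses text, images or sensor streams is usually deployed for much longer than its data stay stationary. Its best parameter then moves, because of concept drift and because the fusion weights are changed. The learning rate must be large enough to follow this motion and small enough to average out noise.

Pan et al. [1] treat this as a feedback problem. Their Theorem 1 states that, for bounded drift and small adaptation gains, an error starting in a suitable neighborhood of zero is uniformly ultimately bounded (UUB). They add that it converges to zero if the drift vanishes. Four questions remain. (1) **Noise:** the learner uses stochastic gradients, but the recursion in the proof has no stochastic term. (2) **Size of the bound:** neither the ultimate bound nor the speed of recovery is determined. (3) **Role of the controller:** the argument applies equally to a small constant learning rate, so it shows no benefit from feedback. (4) **Optimality:** there is no lower bound.

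We answer these questions for the error dynamics used in that proof, extended to any dimension and to noisy gradients.

**A Controller for Unknown Drift:** We set the learning rate by tests on block sums of the gradients that the learner has already computed. No parallel models or additional observations are needed.

**A Sharp Stability Theorem:** Theorem 1 bounds the error at every time by $(1+18\gamma)H_t$, plus a noise floor and a noise-free tracking term. Here $\gamma>0$ is arbitrarily small, and $H_t$ is an explicit function of the recent drift. The same formula covers gradual, abrupt and intermittent drift.

**A Matching Limit for All Rules:** Theorem 2 shows that no rule with comparable accuracy in a stationary environment improves on $H_t$, even if it knows the drift profile. It follows that boundedness under drift and convergence after drift are incompatible under noise (Corollary 3).

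## 2 Related Work

**Stochastic Tracking and Learning-Rate Adjustment:** The closest quantitative result is due to Cutler, Drusvyatskiy and Harchaoui [2]; see also [3]. In our notation, a step size tuned to a known small drift rate $\delta$ gives ultimate error of order $(\sigma^2d\,\delta/\mu^2)^{1/3}$. Corollary 1 recovers this order as one point of the trade-off, and the same controller remains order-optimal at all other drift rates. Feedback tuning of step sizes for tracking is classical [4]. Ensemble methods adapt to unknown drift in cumulative regret [5, 6], which does not bound the error at a given time. Khodadadian [7] obtains adaptive cumulative bounds for affine dynamics using logarithmically many trackers and extra observations of the target, and leaves adaptation from operator observations alone to future work. We use only those observations, although we assume martingale noise of known scale, whereas [7] allows correlated noise.

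**Window Selection under Unknown Drift:** Mazzetto and Upfal [8], Huang and Wang [9], and Baby et al. [10] adapt to unknown drift by comparing or transforming windows of stored samples. Their guarantees lose constant or logarithmic factors. Our learner sees only gradients at its own past iterates, so its tests and its noise interact in a closed loop. The idea of a memory that grows by one and is cut after a detection comes from ADWIN [11]. Block chi-square statistics are standard in nonparametric testing [12].

**Sharp Adaptive Estimation:** A logarithmic price for pointwise adaptation was discovered by Lepski [13] and explained through constrained risk by Brown and Low [14]. Exact constants are known for offline estimation over smoothness classes [15, 16]. Our $H_t$ is defined through a two-point modulus in the sense of Donoho and Liu [17], and our lower bound uses these methods together with Assouad's hypercube argument. The main new result is the upper bound. To our knowledge, it is the first to attain the sharp statistical limit by learning-rate feedback on a single nonlinear stochastic recursion, and it does so for all drift profiles at once.

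## 3 Preliminary and Problem Formulation

**Multimodal Model and Drift:** A model with parameter $\theta_t\in\mathbb R^d$ combines its modalities with fusion weights $\alpha_t$, which may follow any causal rule. Let $\theta_t^*$ be the optimal parameter for the current distribution and the current weights. The drift is $\Delta_t=\theta_t^*-\theta_{t+1}^*$. As in [1], a change of fusion weights therefore enters as an additive disturbance.

**Error Dynamics:** Put $e_t=\theta_t-\theta_t^*$. The learner receives a stochastic gradient $y_t=g_t+\xi_t$, where $g_t=g_t(e_t,\alpha_t)$, and sets $\theta_{t+1}=\theta_t-\eta_ty_t$. Thus
$$e_{t+1}=e_t-\eta_t(g_t+\xi_t)+\Delta_t. \tag{1}$$
For a filtration $(\mathcal F_t)$, the variables $e_t$ and $g_t$ are $\mathcal F_t$-measurable and $\xi_t$ is $\mathcal F_{t+1}$-measurable. With $d=1$ and $\xi_t=0$, this is the recursion in the proof of [1, Lemma 1], with its additive disturbances collected in $\Delta_t$. We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

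**Controller Inputs:** The controller knows a noise bound $\sigma>0$ and bounds $0<\mu_0\le\mu\le L$ on the curvature $\mu$ (see Section 4.1). Put $\kappa=L/\mu_0$. Fix $p\ge2$ and $\gamma\in(0,1/100]$ with $1/\gamma$ an integer, and set
$$A=\lceil4\kappa^3/\gamma\rceil,\qquad G=36A^2/\gamma^4,\qquad B=2G/\gamma^4 .$$
Let $\Lambda\ge\max\{p,B/\gamma^2\}$ be a sufficiently large constant depending only on $(p,\gamma,\kappa)$. The user also chooses a deterministic *memory cap* $w_t$ with $w_0=A$ and $0\le w_{t+1}-w_t\le1$. Define
$$x_t(n)=\Lambda d+p\log_+(w_t/n).$$

**Adaptation Controller:** Level $j\ge0$ has block length $m_j=2^j$ and window length $n_j=Bm_j$. For a sequence $v$ that vanishes at negative times, put
$$Q_{j,t}[v]=\Bigg(\frac1{m_j}\sum_{i=1}^B\Big|\sum_{u=t-im_j}^{t-(i-1)m_j-1}v_u\Big|^2\Bigg)^{1/2}.$$
Level $j$ *alarms* at time $t\ge1$ if $m_j$ divides $t$ and
$$Q_{j,t}[y]>(1+3\gamma)\,\sigma\sqrt{x_t(n_j)} .$$
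Starting from $\ell_0=A$, the controller updates a memory length and a learning rate by
$$\ell_t=\min\Big\{\ell_{t-1}+1,\ w_t,\ \min_{j\text{ alarms at }t}Am_j\Big\},\qquad \eta_t=\frac2{\mu_0\ell_t}. \tag{2}$$
Both are $\mathcal F_t$-measurable. Each block sum is the sum of two block sums from the level below. The controller therefore needs $O(d)$ amortized operations per step and $O((d+B)\log t)$ memory.

## 4 Main Results

### 4.1 Axioms and Conventions

**Axiom 1 (Drift Profile)** There are deterministic finite numbers $\delta_t$, unknown to the controller, with $|e_0|\le\delta_{-1}$ and $|\Delta_t|\le\delta_t$ for $t\ge0$.

The drift may react to the learner, and the sequence $(\delta_t)$ need not be bounded.

**Axiom 2 (Sector Condition)** For all $t$, $\langle g_t,e_t\rangle\ge\mu|e_t|^2$ and $|g_t|\le L|e_t|$.

These are the two inequalities used in the proof of [1, Lemma 1]. They hold for smooth strongly convex losses, but do not require convexity.

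**Axiom 3 (Gradient Noise)** For all $t$ and $v\in\mathbb R^d$, $\mathbb E[e^{\langle v,\xi_t\rangle}\mid\mathcal F_t]\le e^{\sigma^2|v|^2/2}$.

For $t<0$ put $e_t=g_t=\xi_t=0$ and $\ell_t=w_t=A$. Put $\Delta_{-1}=e_0$, and $\Delta_t=0$, $\delta_t=0$ for $t<-1$. Then (1), (2) and the axioms hold at all integer times. Define
$$s=\frac\sigma\mu,\qquad \epsilon_t=s\sqrt{\frac d{w_t}},\qquad D_t(k)=\sum_{i=1}^k\delta_{t-i},\qquad R_t=\sum_{k\ge1}\rho^k\delta_{t-k},\quad \rho=2^{-\gamma/(3B)} .$$
Here $\epsilon_t$ is the noise floor set by the cap, and $R_t$ has the form of a noise-free tracking bound.

With $q=(1+\gamma)^2p$, we measure errors in the weak-$L^q$ norm
$$\|X\|_*=\sup_{\mathbb P(\mathcal E)>0}\mathbb P(\mathcal E)^{1/q-1/p}\,\|X\mathbf 1_{\mathcal E}\|_p\ \ge\ \|X\|_p .$$
Write $E_t=\|e_t\|_*$ and $\bar E_t(n)=\max_{t-n\le u<t}E_u$. Constants $C$ depend only on $(p,\gamma,\kappa)$. In the lemmas and their proofs they do not depend on $\Lambda$, which is chosen last. Sections 4.2 and 4.3 assume Axioms 1–3 and the controller (2). All proofs are in Appendix A.

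### 4.2 Evolution of the Lyapunov Function

For a terminal time $t$ and $u\le t$, we use
$$V_u=\Big(\frac{\ell_u^2}{b_u^2}|e_u|^2+\frac{s^2d}{b_u}\Big)^{1/2},\qquad b_u=\ell_u+t-u .$$

**Lemma 1 (Lyapunov Inequality)** Let $U_t=s\sqrt{d/\ell_t}$. There is a random variable $N_t\ge0$ with $\|N_t\|_*\le C\|U_t\|_*$ such that, for all $u\le t$,
$$|e_t|\le\frac{\ell_u}{\ell_u+t-u}|e_u|+D_t(t-u)+N_t .$$

**Lemma 2 (Small Gain of the Alarm Loop)** For every integer $n\ge1$,
$$\|U_t\|_*\le C\big(\epsilon_t+s\sqrt{d/n}+\Lambda^{-1/2}\bar E_t(n)\big).$$

**Remark 1 (The Closed Loop)** An alarm raises the learning rate. This adds noise to the iterate, which can cause further alarms. Lemmas 1 and 2 show that this loop has gain $O(\Lambda^{-1/2})$. The weak norm avoids a loss from summing over levels.

**Lemma 3 (Contraction at One Level)** Let $1\le n\le n_j$ and $h\ge D_t(n)$, and suppose that
$$S:=\sum_{k=1}^n(h-D_t(k))^2\ge\max\{s^2x_t(n_j),\ \gamma^3n_jh^2\}.$$
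Then $E_t\le(1+7\gamma)h+C\epsilon_t+\gamma^2\bar E_t(n)$.

**Lemma 4 (Forgetting of Large Errors)** Put $\psi_t(n)=s\sqrt{x_t(n)/n}$. If $j=0$ or $4n_j\le w_t$, then
$$E_t\le20\Big(\psi_t(n_j)+D_t(4n_j)+\sum_{k>4n_j}2^{-k/B}\delta_{t-k}\Big).$$

### 4.3 Stability and Error Convergence under Unknown Drift

A target that has moved a distance $h$ by time $t$ had moved at least $h-D_t(k)$ by time $t-k$. The evidence that this motion must leave in the data is measured by
$$I_t(h)=\sum_{k\ge1}(h-D_t(k))_+^2\in[0,\infty].$$
For $\epsilon>0$, define the *hidden displacement*
$$H_t(\epsilon)=\sup\big\{h\ge\epsilon:\ I_t(h)\le s^2\big(\Lambda d+2p\log(h/\epsilon)\big)\big\}, \tag{3}$$
with $H_t(\epsilon)=\epsilon$ if the set is empty. After division by $h^2$, the left side of the inequality is nondecreasing and the right side decreases to zero. The set is therefore a bounded interval. By monotone convergence it contains $H_t(\epsilon)$ whenever $H_t(\epsilon)>\epsilon$.

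**Theorem 1 (Sharp Stability under Unknown Drift)** For every dimension, memory cap, drift profile and time $t\ge0$,
$$\|e_t\|_p\le\|e_t\|_*\le(1+18\gamma)\,H_t(\epsilon_t)+C(\epsilon_t+R_t).$$

The leading term involves the true curvature $\mu$, although the controller knows only $\mu_0$ and $L$.

For a constant rate $\delta>0$, let $\bar H(\delta,\epsilon)$ be the value of (3) with $D_t(k)=k\delta$. Appendix A.8 shows that
$$\bar H(\delta,\epsilon)\asymp\epsilon+\delta+\Big[s^2\delta\Big(d+\log_+\frac{s^2\delta}{\epsilon^3}\Big)\Big]^{1/3}, \tag{4}$$
with constants depending only on $(p,\gamma,\kappa)$, and that
$$\bar H(\delta,\epsilon)\sim\big(6p\,s^2\delta\log(1/\epsilon)\big)^{1/3}\qquad\text{as }\epsilon\to0. \tag{5}$$

**Corollary 1 (Global Ultimate Boundedness)** Take $w_t=\min\{A+t,W\}$ with $W\ge A$, and put $\epsilon=s\sqrt{d/W}$. Suppose $\delta_t\le\delta$ for all $t\ge0$, where $\delta>0$. Then for $t>\max\{W,\bar H(\delta,\epsilon)/\delta\}$,
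$$\|e_t\|_p\le(1+18\gamma)\bar H(\delta,\epsilon)+C(\epsilon+\delta+\rho^t\delta_{-1}).$$

One controller serves every $\delta$. The logarithm in (4) is added to the dimension, so adaptation costs only a constant factor while $\log(s^2\delta/\epsilon^3)\le d$.

**Corollary 2 (Recovery and Convergence)** Take $w_t=A+t$.

1. If $\delta_u=0$ for $u\ge t_0$, where $t_0\ge0$, and $k=t-t_0\ge1$, then
$$\|e_t\|_p\le Cs\sqrt{\frac{d+\log(w_t/k)}k}+C\rho^kR_{t_0}.$$
In particular $\|e_t\|_p=O(s\sqrt{d/t})$. Moreover, $e_t\to0$ almost surely.
2. If $\delta_t\le\delta$ for $t\ge0$, then
$$\limsup_{t\to\infty}\frac{\|e_t\|_p}{(\log t)^{1/3}}\le(1+18\gamma)(3p\,s^2\delta)^{1/3}.$$
3. If $\delta_t\log t\to0$, then $\|e_t\|_p\to0$.

**Remark 2 (The Noise-Free Case)** Suppose the system is deterministic and take $w_t\equiv A$. The learning rate then does not depend on $\sigma$, and letting $\sigma\downarrow0$ in Theorem 1 gives $|e_t|\le CR_t$. This yields both conclusions of [1, Theorem 1] from every initial error.

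### 4.4 Optimality among All Learning Rules

The *Gaussian model* is the case $g_t=\mu e_t$ with independent $\xi_t\sim N(0,\sigma^2I_d)$ and a deterministic target path. It satisfies Axioms 2 and 3. A *learning rule* chooses $\theta_t$ as any measurable function of $y_0,\dots,y_{t-1}$ and an independent random seed.

**Theorem 2 (Matching Lower Bound)** Fix a time $t\ge0$, a profile $(\delta_u)$, $M\ge1$, and $\epsilon>0$ with $H:=H_t(\epsilon)>\epsilon$. Suppose that, in the Gaussian model, a learning rule has $\|e_t\|_p\le M\epsilon$ on some target path $\theta^\circ$. Call a deterministic sequence $\phi$ *admissible* if $|\phi_0|\le\delta_{-1}$, $|\phi_{u+1}-\phi_u|\le\delta_u$ for $u\ge0$, and $\phi$ is constant from time $t$ on.

1. For some admissible $\phi$, the error on $\theta^\circ+\phi$ satisfies $\|e_t\|_p\ge cH$, where $c=c(p,\Lambda,M)>0$.
2. For each $\beta\in(0,1/6]$ there is $C'=C'(p,\Lambda,M,\beta)$ such that $c$ can be replaced by $1-3\beta$ whenever $\log(H/\epsilon)\ge C'd$.

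By Theorem 1, our controller meets the hypothesis on the constant path $\theta^\circ\equiv\theta_0$, with $\epsilon=\epsilon_t$ and $M$ a constant. The leading term of Theorem 1 is thus optimal in order whenever it exceeds the floor. Its constant is optimal, up to the arbitrary $\gamma$, when $\log(H/\epsilon)/d$ is large.

Fix $\delta>0$. Call a target path *settling* if its increments are at most $\delta$ in norm and it is eventually constant.

**Corollary 3 (The Price of Convergence)** Consider any learning rule in the Gaussian model.

1. Suppose $\|e_t\|_p\to0$ on every settling path. Then $\limsup\|e_t\|_p=\infty$ on some path whose increments are at most $\delta$ and tend to zero.
2. Suppose $\|e_t\|_p=O(t^{-1/2})$ on every settling path. Then on some path with increments at most $\delta$,
$$\limsup_{t\to\infty}\frac{\|e_t\|_p}{(\log t)^{1/3}}\ge(3p\,s^2\delta)^{1/3}.$$
3. Suppose $\limsup\|e_t\|_p<M\epsilon$ on every settling path, and $\bar H=\bar H(\delta,\epsilon)>\epsilon$. Then $\limsup\|e_t\|_p\ge c\bar H$ on some path with increments at most $\delta$. If $\log(\bar H/\epsilon)\ge C'd$, then $c$ can be replaced by $1-3\beta$.

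Part 1 shows that the two conclusions of [1, Theorem 1], read in $L^p$, cannot both survive gradient noise. Parts 2 and 3 match Corollaries 2 and 1, respectively.

## 5 Conclusion

With noisy gradients, accuracy in a stationary environment limits how well any learner can respond to drift. The hidden displacement (3) measures this limit, and feedback on the learning rate of a single model attains it without knowledge of the drift. For a stationary error of order $\epsilon$, the best ultimate bound has order (4) and exact asymptotics (5). Limitations are discussed in Appendix B.

## References

[1] T. B. Pan, M. Zhu, A. Cole, R. Wilson, D. Woodard. Lyapunov-stable adaptive control for multimodal concept drift. arXiv:2510.15944, 2025.

[2] J. Cutler, D. Drusvyatskiy, Z. Harchaoui. Stochastic optimization under distributional drift. *JMLR* 24, 2023.

[3] S. Sahu, C. J. Hogan, M. T. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238, 2026.

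[4] H. J. Kushner, J. Yang. Analysis of adaptive step-size SA algorithms for parameter tracking. *IEEE Trans. Automat. Control* 40, 1995.

[5] D. Baby, Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. *AISTATS*, 2022.

[6] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

[7] S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.

[8] A. Mazzetto, E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

[9] C. Huang, K. Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304.

[10] D. Baby, Y. Tang, H. D. Nguyen, Y.-X. Wang, R. Pyati. Adaptive estimation and learning under temporal distribution shift. *ICML*, 2025.

[11] A. Bifet, R. Gavaldà. Learning from time-changing data with adaptive windowing. *SDM*, 2007.

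[12] Yu. I. Ingster, I. A. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

[13] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

[14] L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 1996.

[15] O. V. Lepski, V. G. Spokoiny. Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* 25, 1997.

[16] J. Klemelä, A. B. Tsybakov. Sharp adaptive estimation of linear functionals. *Ann. Statist.* 29, 2001.

[17] D. L. Donoho, R. C. Liu. Geometrizing rates of convergence, III. *Ann. Statist.* 19, 1991.

[18] D. Hsu, S. M. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.

[19] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

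[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

## Appendix A: Proofs

### A.1 Normalization and Standard Tools

Divide $g_t,\xi_t,\sigma,\mu_0,L$ by $\mu$, and multiply $\eta_t$ by $\mu$. This leaves $e_t$ and $\ell_t$ unchanged. In A.2–A.6 we may therefore assume
$$\mu=1,\qquad \sigma=s,\qquad |g_t|\le\kappa|e_t|,\qquad 2/\ell_t\le\eta_t\le2\kappa/\ell_t .$$
Since $\ell_t\ge A$, we have $\eta_t\kappa^2\le1$. Axiom 2 then gives $|e_t-\eta_tg_t|^2\le(1-\eta_t)|e_t|^2$, so
$$|e_t-\eta_tg_t|\le\frac{\ell_t}{\ell_t+1}|e_t|. \tag{6}$$

**The weak norm.** The norm $\|\cdot\|_*$ is monotone, and $\|1\|_*=1$. Hölder's inequality gives $\|X\|_*\le\|X\|_q$. Minkowski's inequality in $L^{p/2}$ gives
$$\Big\|\Big(\sum|X_i|^2\Big)^{1/2}\Big\|_*\le\Big(\sum\|X_i\|_*^2\Big)^{1/2}. \tag{7}$$
If $a=\sup_{\lambda>0}\lambda\,\mathbb P(|X|>\lambda)^{1/q}$, then
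$$a\le\|X\|_*\le Ca. \tag{8}$$
For the first inequality take $\mathcal E=\{|X|>\lambda\}$. For the second use $\mathbb E|X|^p\mathbf 1_{\mathcal E}\le\int_0^{\mathbb P(\mathcal E)}a^pz^{-p/q}\,dz$.

**Sub-Gaussian vectors** [18]. If $\Xi\in\mathbb R^k$ satisfies $\mathbb Ee^{\langle v,\Xi\rangle}\le e^{s^2|v|^2/2}$ for all $v$, then
$$\mathbb P\big(|\Xi|>s(\sqrt k+z)\big)\le e^{-z^2/2}\qquad(z\ge0). \tag{9}$$
Consequently $\|\Xi\|_r\le C_rs\sqrt k$ for $r\ge1$. This applies to $\xi_u$ conditionally on $\mathcal F_u$. By iterated conditioning it also applies, with $k=Bd$, to the vector of normalized block sums whose norm is $Q_{j,u}[\xi]$.

**Burkholder–Rosenthal inequality** [19, 20]. Let $r\ge2$, and let $X_u$ be martingale differences in a Euclidean space. Then, with $C_r$ independent of the dimension,
$$\Big\|\max_k\Big|\sum_{u<k}X_u\Big|\Big\|_r\le C_r\Big\|\Big(\sum\mathbb E[|X_u|^2\mid\mathcal F_u]\Big)^{1/2}\Big\|_r+C_r\big\|\max_u|X_u|\big\|_r .$$
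Suppose $\mathbb E[|X_u|^r\mid\mathcal F_u]\le a_u^r$ for $\mathcal F_u$-measurable $a_u\ge0$. Since $\sum a_u^r\le(\sum a_u^2)^{r/2}$, it follows that
$$\Big\|\max_k\Big|\sum_{u<k}X_u\Big|\Big\|_r\le2C_r\Big\|\Big(\sum a_u^2\Big)^{1/2}\Big\|_r. \tag{10}$$

### A.2 Proof for Lemma 1

Since $\ell_{u+1}\le\ell_u+1$, the sequence $b_u$ is nonincreasing, with $b_t=\ell_t$. Hence $\beta_u=s\sqrt{d/b_u}$ is nondecreasing, with $\beta_t=U_t$. For $u<t$ put
$$c_u=\frac{\ell_u+1}{b_u},\qquad v_u=c_u(e_u-\eta_ug_u),\qquad\zeta_u=c_u\eta_u\xi_u .$$
We have $\ell_{u+1}/b_{u+1}\le c_u\le1$ and $c_u\eta_u\le4\kappa/b_u$. By (6), $P_u=(|v_u|^2+\beta_u^2)^{1/2}$ lies in $[\beta_u,V_u]$. Using (1) and then $\sqrt{P^2+z}\le P+z/(2P)$,
$$\begin{aligned}V_{u+1}&\le(|v_u-\zeta_u|^2+\beta_u^2)^{1/2}+\delta_u+\beta_{u+1}-\beta_u\\&\le V_u+X_u+\delta_u+\beta_{u+1}-\beta_u,\end{aligned}\qquad X_u=-\frac{\langle v_u,\zeta_u\rangle}{P_u}+\frac{|\zeta_u|^2}{2\beta_u}.$$
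Sum from $u$ to $t-1$, and use $|e_t|\le V_t$ and $V_u\le(\ell_u/b_u)|e_u|+\beta_u$. As $X_u=0$ for $u<0$, the pathwise inequality follows with
$$N_t=U_t+2\max_{k\le t}\Big|\sum_{0\le u<k}X_u\Big|.$$

We bound $\|N_t\|_*$ by a standard truncation argument. Given $\mathcal F_u$, the variable $X_u$ has mean in $[0,Cs\sqrt d\,b_u^{-3/2}]$ and $L^{2q}$ norm at most $Cs\sqrt d/b_u$. Fix $\lambda>0$ and put $\tilde X_u=X_u\mathbf 1\{\beta_u\le\lambda\}$. The indicator is $\mathcal F_u$-measurable, and $\tilde X_u=X_u$ for all $u<t$ on $\{U_t\le\lambda\}$.

Let $z=s^2d/(U_t\wedge\lambda)^2$. If $\beta_u\le\lambda$, then $b_u\ge\max\{z,t-u\}\ge(z+t-u)/2$. Summing over such $u<t$ gives $\sum b_u^{-2}\le4/z$ and $\sum b_u^{-3/2}\le6/\sqrt z$. Apply (10) to the centered $\tilde X_u$ and add back the conditional means:
$$\Big\|\max_{k\le t}\Big|\sum_{0\le u<k}\tilde X_u\Big|\Big\|_{2q}\le C\|U_t\wedge\lambda\|_{2q}.$$
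Integrating the tail bound in (8) gives $\mathbb E(U_t\wedge\lambda)^{2q}\le2\lambda^q\|U_t\|_*^q$. Therefore
$$\mathbb P(N_t>3\lambda)\le\mathbb P(U_t>\lambda)+C\lambda^{-2q}\,\mathbb E(U_t\wedge\lambda)^{2q}\le C\lambda^{-q}\|U_t\|_*^q ,$$
and (8) completes the proof. ∎

### A.3 Proof for Lemma 2

Fix $\lambda>0$ and put $z=s^2d/\lambda^2$, so that $\{U_t>\lambda\}=\{\ell_t<z\}$. By (8), it suffices to bound $\lambda\,\mathbb P(\ell_t<z)^{1/q}$. If $z>\min\{w_t/2,An/B\}$, then $\lambda\le C(\epsilon_t+s\sqrt{d/n})$ and we are done. Assume otherwise.

Since $w_t\le w_{t-1}+1$, induction on (2) gives
$$\ell_t=\min\Big(\{w_t\}\cup\{Am_j+t-u:\text{ level }j\text{ alarms at time }u\le t\}\Big).$$
So $\ell_t<z$ requires an alarm $(j,u)$ with $Am_j+t-u<z$. For such a pair, $w_u\ge w_t/2$, and the window $[u-n_j,u)$ lies in $[t-Bz/A,t)\subseteq[t-n,t)$. Since $Q_{j,u}[y]\le Q_{j,u}[\xi]+Q_{j,u}[g]$, one of the following holds.

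*(a) $Q_{j,u}[\xi]>(1+2\gamma)s\sqrt{x_u(n_j)}$.* We have $\sqrt{Bd}\le\gamma\sqrt{x_u(n_j)}$. By (9), this event has probability at most
$$e^{-(1+\gamma)^2x_u(n_j)/2}\le(2Bm_j/w_t)^{q/2}$$
for each pair $(j,u)$. Level $j$ has at most $2z/m_j$ test times in $(t-z,t]$. Since $q>2$, the total probability is at most
$$\sum_{j:\,m_j<z}\frac{2z}{m_j}\Big(\frac{2Bm_j}{w_t}\Big)^{q/2}\le C(z/w_t)^{q/2}=C(\epsilon_t/\lambda)^q .$$

*(b) $Q_{j,u}[g]>\gamma s\sqrt{\Lambda d}$.* By Cauchy–Schwarz within each block, this implies
$$\kappa^2\sum_{t-Bz/A\le v<t}|e_v|^2>\gamma^2s^2\Lambda d .$$
This event does not depend on $(j,u)$. By (7) and (8), its probability is at most
$$\Big(\frac{\kappa\sqrt{Bz/A}\,\bar E_t(n)}{\gamma s\sqrt{\Lambda d}}\Big)^q\le\Big(\frac{C\bar E_t(n)}{\lambda\sqrt\Lambda}\Big)^q .$$

Adding the two probabilities proves the lemma. ∎

### A.4 Proof for Lemma 3

Write $m=m_j$. The hypotheses and the definition of $B$ give
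$$s^2\Lambda d\le S\le nh^2,\qquad 2Gmh^2\le\gamma S. \tag{11}$$
In particular $h>0$ and $n\ge(G+2)m$. Let $\tau$ be the largest multiple of $m$ with $\tau\le t-Gm$. Let $B'$ be the largest integer with $\tau-B'm\ge t-n$, so that $1\le B'\le B$. Define the blocks $J_i=[\tau-im,\tau-(i-1)m)$ for $1\le i\le B'$, and the event
$$\mathcal E=\{\ell_u>Am\text{ for all }u\in[\tau-B'm,\tau]\}.$$

*Step 1: outside $\mathcal E$, the error contracts.* Some $u$ in this range has $\ell_u\le Am$. The first multiple of $m$ at or after $u$ equals $\tau-im$ for some $0\le i\le B'$, and $\ell_{\tau-im}\le2Am$. Lemma 1 gives
$$|e_t|\le h+N_t+Y,\qquad Y=\Big(\sum_{i=0}^{B'}\frac{4A^2}{(G+i)^2}|e_{\tau-im}|^2\Big)^{1/2}.$$
By (7), $\|Y\|_*\le3AG^{-1/2}\bar E_t(n)=\tfrac12\gamma^2\bar E_t(n)$.

*Step 2: on $\mathcal E$, the silent test bounds past errors.* Fix a block $J_i$ with first index $u_0$, and choose a unit vector $v$ with $e_{u_0}=|e_{u_0}|v$. For $u\in J_i$ we have $\big||e_u|v-e_u\big|\le2|e_u-e_{u_0}|$. Axiom 2 then gives
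$$\langle g_u,v\rangle\ge|e_u|-2\kappa|e_u-e_{u_0}|,$$
which also holds if $e_u=0$.

On $\mathcal E$, the learning rates in the block are at most $\bar\eta=2\kappa/(Am)$. Put
$$\bar e_i=\frac1m\sum_{u\in J_i}|e_u|,\qquad\delta(J_i)=\sum_{u\in J_i}\delta_u,\qquad\nu_i=\max_{u\in J_i}\Big|\sum_{k=u_0}^{u-1}(\eta_k\wedge\bar\eta)\xi_k\Big|.$$
By (1), on $\mathcal E$ we have $|e_u-e_{u_0}|\le(2\kappa^2/A)\bar e_i+\delta(J_i)+\nu_i$. Since $4\kappa^3/A\le\gamma$, summing over the block gives
$$\frac1m\Big|\sum_{u\in J_i}g_u\Big|\ge(1-\gamma)\bar e_i-2\kappa\delta(J_i)-2\kappa\nu_i .$$

Level $j$ does not alarm at $\tau$ on $\mathcal E$, so $Q_{j,\tau}[y]\le(1+3\gamma)\sqrt S$. Also $\sum_i\delta(J_i)\le h$, and $2\kappa\sqrt m\,h\le\gamma\sqrt S$ by (11). Taking the Euclidean norm over the blocks, we obtain on $\mathcal E$
$$(1-\gamma)\Big(m\sum_{i=1}^{B'}\bar e_i^2\Big)^{1/2}\le(1+4\gamma)\sqrt S+Z,\qquad Z=Q_{j,\tau}[\xi]+2\kappa\sqrt m\sum_{i=1}^{B'}\nu_i. \tag{12}$$
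By (10), $\|\nu_i\|_q\le Cs\sqrt{d/m}$. With (9) and (11), this gives $\|Z\|_*\le Cs\sqrt d\le C\sqrt{S/\Lambda}$.

*Step 3: a large present error forces large past errors.* Suppose $h':=|e_t|-N_t>h$. The function $f(k)=h-D_t(k)$ is nonincreasing on $[1,n]$, with values in $[0,h]$. By Lemma 1,
$$|e_{t-k}|\ge h'-D_t(k)\ge(h'/h)f(k).$$
Hence $\bar e_i\ge(h'/h)f(t-\tau+im)$. By monotonicity of $f$, maximality of $B'$, and (11),
$$m\sum_{i=1}^{B'}f(t-\tau+im)^2\ge\sum_{k=t-\tau+m}^nf(k)^2\ge S-(G+2)mh^2\ge(1-\gamma)S .$$
On $\mathcal E$, inequality (12) therefore gives
$$h'\le h(1-\gamma)^{-3/2}\big(1+4\gamma+Z/\sqrt S\big)\le h\big(1+6\gamma+2Z/\sqrt S\big).$$

*Step 4: conclusion.* In all cases,
$$|e_t|\le(1+6\gamma)h+2hZ/\sqrt S+N_t+Y .$$
By (11), $s\sqrt{d/n}\le h/\sqrt\Lambda$. Lemmas 1 and 2 now give
$$E_t\le(1+6\gamma+C\Lambda^{-1/2})h+C\epsilon_t+\big(\tfrac12\gamma^2+C\Lambda^{-1/2}\big)\bar E_t(n).$$
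Choose $\Lambda$ so large that $C\Lambda^{-1/2}\le\gamma^2/2$. ∎

### A.5 Proof for Lemma 4

The function $\psi_t(n)$ is nondecreasing in $t$. Since $\Lambda\ge p$, it satisfies $\psi_t(n/2)\le2\psi_t(n)$.

Apply Lemma 3 at time $u$ and level $i$, with $n=n_i$ and $h=2D_u(n_i)+2\psi_u(n_i)$. Its hypotheses hold because $S\ge n_ih^2/4$. If $n_i\le Bw_u$, then $\epsilon_u\le\sqrt{B/\Lambda}\,\psi_u(n_i)$. For large $\Lambda$ we then obtain
$$E_u\le3D_u(n_i)+3\psi_u(n_i)+\tfrac14\bar E_u(n_i). \tag{13}$$

For $i=0$ the condition $n_0=B\le Bw_u$ always holds. Iterating (13) back to negative times, where the error is zero, gives
$$E_u\le\sum_{r\ge0}4^{-r}\big(3D_u((r+1)B)+3\psi_u(B)\big)\le4\psi_u(B)+16\sum_{k\ge1}4^{-k/B}\delta_{u-k}. \tag{14}$$

Now start at time $t$, apply (13) successively at levels $j,j-1,\dots,1$, and finish with (14). Every time visited, and every window used in (13), lies in $[t-2n_j,t]$. If $j\ge1$, then $w_u\ge2n_j$ on this range, so (13) applies. The step at level $j-r$ has weight $4^{-r}$, and $\psi_u(n_{j-r})\le2^r\psi_t(n_j)$. Thus
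$$E_t\le4D_t(2n_j)+6\psi_t(n_j)+16\max_{t-2n_j\le u\le t}\sum_{k\ge1}4^{-k/B}\delta_{u-k}.$$
In the last sum put $k'=k+t-u$. The terms with $k'\le4n_j$ total at most $D_t(4n_j)$. For the others $k\ge k'/2$, so $4^{-k/B}\le2^{-k'/B}$. ∎

### A.6 Proof for Theorem 1

From now on $\Lambda$ is fixed. Write $H=H_t(\epsilon_t)$ and set
$$h=\max\{(1+\gamma)H,\ C_1\epsilon_t\},\qquad k_0=\frac{s^2\big(\Lambda d+2p\log(h/\epsilon_t)\big)}{h^2}.$$
Since $h>H$, we have $I_t(h)>k_0h^2$. Also
$$\Lambda(\epsilon_t/h)^2\le k_0/w_t\le(\epsilon_t/h)^2\big(\Lambda+2p\log(h/\epsilon_t)\big).$$
By the right inequality, we can choose the constant $C_1\ge2$ so that $k_0\le\gamma^3w_t$. By the left inequality, $n\ge k_0/\Lambda$ implies $w_t/n\le(h/\epsilon_t)^2$. Hence
$$s^2x_t(n)\le k_0h^2\qquad\text{whenever }n\ge k_0/\Lambda. \tag{15}$$
Put $k_*=4B/\gamma$, and note that $\Lambda\ge8/\gamma$.

*Case 1: $k_0\ge k_*$.* Let $n^+$ be the largest integer $k\le\lceil k_0/\gamma^2\rceil$ with $D_t(k)\le h$. The sum $I_t(h)$ has more than $k_0$ positive terms, so
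$$k_0\le n^+\le2k_0/\gamma^2\le w_t .$$
Moreover,
$$\sum_{k=1}^{n^+}\big((1+\gamma)h-D_t(k)\big)^2\ge k_0h^2 .$$
Indeed, if $n^+=\lceil k_0/\gamma^2\rceil$, this holds because every term is at least $\gamma^2h^2$. Otherwise the sum dominates $I_t(h)$.

Put $n=n^+-\lfloor\gamma n^+\rfloor$ and $\hat h=(1+\gamma)^2h$. The terms above are nonincreasing, so
$$\sum_{k=1}^n(\hat h-D_t(k))^2\ge(1+\gamma)^2(1-\gamma)k_0h^2\ge k_0h^2 .$$
Let $j$ be the least level with $n_j\ge n$. Since $n\ge k_0/2\ge B$, we have $n_j\le2n\le4k_0/\gamma^2$, and so $\gamma^3n_j\hat h^2\le k_0h^2$. Together with (15), this verifies the hypotheses of Lemma 3 for $\hat h$. Hence
$$E_t\le(1+7\gamma)(1+\gamma)^2h+C\epsilon_t+\gamma^2\bar E_t(n). \tag{16}$$

To bound $\bar E_t(n)$, let $i$ be the largest level with $4n_i\le\gamma n^+$. It exists because $k_0\ge k_*$, and it satisfies $n_i>\gamma n^+/8$. For $t-n\le u<t$ we have:

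- $w_u\ge n^+-n\ge4n_i$, so Lemma 4 applies at time $u$ and level $i$.
- $D_u(4n_i)\le D_t(n^+)\le h$.
- $\psi_u(n_i)\le\psi_t(n_i)\le h\sqrt{8/\gamma}$, by (15).
- If $k>4n_i$, then $k+t-u\le3k/\gamma$, so $2^{-k/B}\le\rho^{k+t-u}$.

Lemma 4 therefore gives $\bar E_t(n)\le20\big((1+\sqrt{8/\gamma})h+R_t\big)$. Substituting in (16) and using $\gamma\le1/100$,
$$E_t\le(1+16\gamma)h+C\epsilon_t+R_t\le(1+18\gamma)H+C\epsilon_t+R_t .$$

*Case 2: $k_0<k_*$.* Here $B\ge k_0/\Lambda$, so (15) gives $\psi_t(B)\le Ch$. Since $D_t(k)\le\rho^{-k}R_t$, Lemma 4 with $j=0$ gives $E_t\le C(h+R_t)$. If $h=C_1\epsilon_t$, we are done.

Otherwise $h=(1+\gamma)H$ and $H>\epsilon_t$, so
$$I_t(H)\le k_0h^2\le2k_*H^2 .$$
This forces $D_t(9k_*)\ge H/2$, since otherwise the first $9k_*$ terms of $I_t(H)$ would total more than $2k_*H^2$. Hence $H\le2\rho^{-9k_*}R_t$, and $E_t\le CR_t$. ∎

### A.7 Proof for Theorem 2

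The variables $o_u=\theta_u-y_u/\mu$ are independent with law $N(\theta_u^*,s^2I_d)$. Recursively, $\theta_t$ is a function of $o_0,\dots,o_{t-1}$ and the seed. Put $\mathcal L=\log(H/\epsilon)$. For $a\in(0,1)$ and a unit vector $v$, define
$$\phi_u=(aH-D_t(t-u))_+\,v\quad(u\le t),\qquad\phi_u=aHv\quad(u\ge t).$$
Finiteness of $I_t(H)$ forces $H\le D_t(t+1)$, so $\phi_{-1}=0$. Since $|\phi_{u+1}-\phi_u|\le\delta_u$ for $u\ge-1$, the sequence $\phi$ is admissible. By (3),
$$\Gamma^2:=s^{-2}\sum_{0\le u<t}|\phi_u|^2\le a^2s^{-2}I_t(H)\le a^2(\Lambda d+2p\mathcal L).$$
Let $\mathbb P_0$ and $\mathbb P_v$ be the laws under $\theta^\circ$ and $\theta^\circ+\phi$.

*Part 2.* Take $a=1-\beta$. If $C'\ge\Lambda/(2\beta p)$, then $\Gamma^2\le2(1-\beta)p\mathcal L$. Let $\mathcal E=\{|\theta_t-\theta_t^\circ|>\beta H\}$. Markov's inequality gives $\mathbb P_0(\mathcal E)\le(M/\beta)^pe^{-p\mathcal L}$.

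Under $\mathbb P_v$, the log-likelihood ratio of $(o_u)_{u<t}$ has law $N(\Gamma^2/2,\Gamma^2)$. With $z=\sqrt{2\log(2/\beta)}$, it follows that
$$\mathbb P_v(\mathcal E)\le e^{\Gamma^2/2+z\Gamma}\,\mathbb P_0(\mathcal E)+e^{-z^2/2}\le(M/\beta)^pe^{-\beta p\mathcal L+z\sqrt{2p\mathcal L}}+\beta/2 .$$
This is at most $\beta$ if $C'$ is large enough. Outside $\mathcal E$, the error on the perturbed path is at least $(1-2\beta)H$. Hence $\|e_t\|_p\ge(1-\beta)(1-2\beta)H\ge(1-3\beta)H$.

*Part 1.* Let $C'$ be the constant for $\beta=1/6$. If $\mathcal L\ge C'd$, Part 2 gives $H/2$. Otherwise take $a=\frac12(\Lambda+2pC')^{-1/2}$, so that $\Gamma^2\le d/4$. Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$.

Flipping one coordinate of $v$ moves the mean of the observations by $2\Gamma/\sqrt d\le1$ standard deviations. Any guess of that coordinate's sign, even given the other coordinates, is therefore wrong with probability at least $\mathbb P(N(0,1)>1/2)>1/4$. Use the sign of the corresponding coordinate of $\theta_t-\theta_t^\circ$ as the guess. A wrong guess contributes at least $a^2H^2/d$ to $|e_t|^2$. Averaging over $v$ gives $\mathbb E|e_t|^2\ge a^2H^2/4$, so some $v$ has $\|e_t\|_p\ge aH/2$. ∎

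### A.8 Proofs for (4), (5) and the Corollaries

**Constant drift.** Comparison with integrals gives
$$\frac{(h-\delta)_+^3}{3\delta}\le\sum_{k\ge1}(h-k\delta)_+^2\le\frac{h^3}{3\delta}. \tag{17}$$
Suppose $\bar H>\max\{\epsilon,2\delta\}$, and put $z=\bar H^3/(s^2\delta)$. The left inequality gives
$$z\le24\Lambda d+16p\log z+16p\log(s^2\delta/\epsilon^3).$$
Hence $z\le C(d+\log_+(s^2\delta/\epsilon^3))$, which proves the upper bound in (4). Conversely, both $h=\delta$ and $h=[s^2\delta(d+\log_+(s^2\delta/\epsilon^3))]^{1/3}$ satisfy the inequality in (3) whenever they are at least $\epsilon$. This proves the lower bound.

As $\epsilon\to0$, (4) gives $\bar H\to\infty$ and $\log(\bar H/\epsilon)\sim\log(1/\epsilon)$. By continuity, the inequality in (3) is an equality at $\bar H$. Then (17) gives (5).

We also use the following locality property:
$$\text{if }\delta_u=\delta\text{ for }t-n\le u<t\text{ and }n\delta>\bar H(\delta,\epsilon),\text{ then }H_t(\epsilon)=\bar H(\delta,\epsilon). \tag{18}$$
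Indeed, the two sums agree for $h\le n\delta$, and the set in (3) is an interval starting at $\epsilon$. Since Axiom 1 only requires upper bounds, we may enlarge the profile before applying Theorem 1.

**Corollary 1.** Enlarge the profile to $\delta$ at all nonnegative times. Apply Theorem 1, (18) with $n=t$, and $R_t\le C\delta+\rho^t\delta_{-1}$. ∎

**Corollary 2.** In Part 1, $I_t(h)\ge kh^2$, $R_t=\rho^kR_{t_0}$ and $\epsilon_t\le s\sqrt{d/k}$. If $H=H_t(\epsilon_t)>\epsilon_t$, then $z=kH^2/s^2$ satisfies
$$z\le\Lambda d+p\log(z/d)+p\log(w_t/k).$$
Hence $z\le C(d+\log(w_t/k))$, and Theorem 1 gives the stated bound, also for $\|e_t\|_*$. By (8), $\mathbb P(|e_t|>\lambda)=O(t^{-q/2})$ for each $\lambda>0$. Since $q>2$, the Borel–Cantelli lemma gives almost sure convergence.

Part 2 follows from Theorem 1, (18) and (5), because $\log(1/\epsilon_t)\sim\frac12\log t$ and $R_t$ is bounded.

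For Part 3, fix a large $t$ and enlarge the profile on $[t/2,t)$ to the constant
$$\delta'=\max\Big\{(\log t)^{-2},\ \max_{t/2\le u<t}\delta_u\Big\}.$$
Then $\delta'\log t\to0$, so $\bar H(\delta',\epsilon_t)\to0$ by (4). Since $t\delta'\to\infty$, (18) applies. Finally, $R_t\to0$ for the enlarged profiles. ∎

**Corollary 3.** Start with a constant path and $t_0=0$. At stage $k\ge1$ we have a settling path $\theta^\circ$ that is constant from time $t_{k-1}$. Apply Theorem 2 to it at a large time $t_k$, with the profile that is zero before $t_{k-1}$ and equals some $\delta'\le\delta$ from then on.

The perturbation vanishes up to time $t_{k-1}$, and the new path is again settling. By causality, later stages do not change the law of $e_{t_k}$. The paths therefore converge pointwise to one path on which every stage's lower bound holds. For each choice below, (18) applies once $t_k$ is large.

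1. Take $\delta'=\delta/k$ and $M=1$. By (5), choose $\epsilon<1$ with $\bar H(\delta',\epsilon)\ge k$. For large $t_k$, the error on $\theta^\circ$ is at most $\epsilon$. The new error is then at least $ck$.
2. Take $\delta'=\delta$, $\epsilon=t_k^{-1/2}$ and $\beta=1/(6k)$, with $M$ determined by $\theta^\circ$. By (5), $\bar H(\delta,\epsilon)\sim(3ps^2\delta\log t_k)^{1/3}$ and $\log(\bar H/\epsilon)\to\infty$ as $t_k\to\infty$. So Part 2 of Theorem 2 applies for large $t_k$.
3. Take $\delta'=\delta$ with the given $M$ and $\epsilon$. ∎

## Appendix B: Limitations

The controller needs a valid noise bound and bounds on the curvature. Its leading constant is sharp with respect to the supplied $\sigma$. Heavy-tailed or temporally correlated noise, and noise whose scale grows with the error, are not covered.

The constants $A$, $B$, $\Lambda$ and $C$ are dimension-free but large, and they grow as $\gamma\to0$. No experiments are reported. We do not claim that the term $CR_t$ is optimal, so the exact constant concerns the regime where $H_t$ dominates $\epsilon_t+R_t$ and $\log(H_t/\epsilon_t)$ dominates $d$.

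Drift is measured by path length, which can exceed the displacement measure of [8] for oscillating targets. Finally, the results hold for any fusion rule that satisfies the axioms, but they do not address how to choose the fusion weights.
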